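# A Short Convergence Proof of the Half-Quadratic Algorithm for Smoothed ℓ_p-ℓ_q Problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

Chan and Liang showed that the half-quadratic algorithm for the smoothed $\ell_p$-$\ell_q$ problem converges linearly to the unique minimizer from every starting point. Their hypotheses are that $1\le p,q\le 2$, that the smoothing parameters are fixed, and that the two operators in the model have no common nonzero null vector. We give a short proof of this theorem, with the same hypotheses and the same rates. It rests on an elementary comparison between the weights at an arbitrary point and the weights at the minimizer. It needs no formula for the Hessian, no convexity argument for the objective, and no subsequences of the iterates. Under the same hypotheses, the comparison and convexity also show that every step multiplies the objective error by at most $(1+\theta)/2$. Here $\theta<1$ is explicit in the residuals at the minimizer and does not depend on the starting point.

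**Key words.** Half-quadratic, Iteratively reweighted least squares, Majorize-minimize algorithm, $\ell_p$ regularization, Linear convergence

## 1 Introduction

This paper is concerned with the smoothed $\ell_p$-$\ell_q$ problem

$$\min_{\mathbf u\in\mathbb R^n}\ \Phi(\mathbf u):=\frac{\lambda}{p}\sum_i\big((\Psi_i\mathbf u)^2+\beta\big)^{p/2}+\frac1q\sum_i\big((A_i\mathbf u-f_i)^2+\gamma\big)^{q/2},\tag{1}$$

where $0<p,q\le2$ and $\lambda,\beta,\gamma>0$ are fixed. The $\Psi_i$ and $A_i$ are the rows of real matrices $\Psi$ and $A$ with $n$ columns. In imaging, $\Psi$ is typically a difference operator or a wavelet transform, and $A$ models blurring or sampling. The half-quadratic algorithm (HQA) replaces (1) by a sequence of weighted least-squares problems. It goes back to Weiszfeld [14] and, in imaging, to Geman and Reynolds [8]. Its variants are known as iteratively reweighted least squares, the lagged diffusivity method and the Kačanov iteration.

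Chan and Liang [2, Theorems 3.2, 3.5 and 3.6] proved that the objective values of the HQA decrease for all $0<p,q\le2$. Their main result is that the iterates converge to the unique minimizer, with a linear rate given by an eigenvalue, when $1\le p,q\le2$ and

$$\ker(\Psi^\top\Psi)\cap\ker(A^\top A)=\{\mathbf 0\}.\tag{2}$$

Their proof follows Chan and Mulet [3], to whom they refer for the rate. Related analyses are in [13, 7, 11, 1]. The shortest complete proof of this kind that we know is Chaudhury's [4], written for sums of powers of smoothed distances to given points. The proofs in [2] and [4] both have four stages after the majorization step:

1. Compute the Hessian and deduce strict convexity.
2. Show that the differences of consecutive iterates tend to zero.
3. Extract convergent subsequences and identify their limits.
4. Obtain the rate by a separate argument.

A second line of work proves that the objective error contracts at each step. Diening, Fornasier and Wank [6] and Storn [12] do so for weights bounded above and away from zero, with a factor that depends on the ratio of these bounds. Heid and Süli [9] obtain, under similar bounds, a finer factor that depends on the current iterate. The weights of (1) are in general not bounded away from zero on $\mathbb R^n$. Kümmerle, Mayrink Verdun and Stöger [10] prove a global linear rate for basis pursuit under a null space property.

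Here we replace stages 1–3 by one estimate, Lemma 3.3, whose proof is a few lines of algebra. It shows that the decrease of $\Phi$ in one step controls the distance to the minimizer itself, and not only the length of the step. Convergence is then immediate, and the same inequality gives the rate, so stage 4 needs only a Taylor expansion. We recover the three theorems of [2] in full, without relying on any cited result. For $1\le p,q\le 2$ and under (2), we also obtain an explicit contraction factor that is valid from the first step.

Several ingredients are borrowed. The majorant in Lemma 3.1 is classical. Evaluating it on the line through the iterate and the minimizer is done in [4, Proposition 7] and [10], and a closely related step appears in [6, 9]. Lemma 3.3 is a weighted form of a restricted secant inequality [15]. It plays the role of the monotonicity estimate in [9, Lemma 2.1], and an error identity related to its proof underlies the local analysis in [5, Theorem 6.1]. What we have not found in earlier work is the weight comparison (8), and the resulting constant, which depends on the minimizer alone.

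The algorithm is recalled in §2 and analyzed in §3. An example in §4 tests the contraction factor, and §5 concludes.

## 2 The Half-Quadratic Iteration

We treat the two sums in (1) together. Let $B$ be the matrix obtained by stacking $\Psi$ on $A$, and let $\mathbf b$ be the vector obtained by stacking $\mathbf 0$ on $\mathbf f$. Put $(c_i,p_i,\epsilon_i)=(\lambda,p,\beta)$ for the rows of $\Psi$ and $(c_i,p_i,\epsilon_i)=(1,q,\gamma)$ for the rows of $A$. Define the residuals, their smoothed moduli and the weights by

$$r_i(\mathbf u)=B_i\mathbf u-b_i,\qquad a_i(\mathbf u)=\sqrt{r_i(\mathbf u)^2+\epsilon_i},\qquad w_i(\mathbf u)=c_i\,a_i(\mathbf u)^{p_i-2}.$$

Then $\Phi$ is smooth, and

$$\Phi=\sum_i\frac{c_i}{p_i}a_i^{p_i},\qquad \nabla\Phi=\sum_i w_ir_iB_i^\top .$$

One step of the HQA takes $\mathbf u$ to a solution of a weighted least-squares problem:

$$\mathbf u^+\in\arg\min_{\mathbf v}\sum_i w_i(\mathbf u)\,r_i(\mathbf v)^2.\tag{3}$$

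The iterates are $\mathbf u^{k+1}=(\mathbf u^k)^+$, with $\mathbf u^0$ arbitrary. The normal equations of (3) are equation (16) of [2]. We denote their matrix and its quadratic form by

$$C(\mathbf u)=\sum_i w_i(\mathbf u)B_i^\top B_i,\qquad \|\mathbf x\|_{\mathbf u}^2=\mathbf x^\top C(\mathbf u)\mathbf x=\sum_i w_i(\mathbf u)(B_i\mathbf x)^2 .$$

**Remarks**

(a) Condition (2) says that $B$ is injective. The weights are positive, so under (2) the matrix $C(\mathbf u)$ is positive definite and $\mathbf u^+$ is unique.

(b) In [2], $\beta$ is set to $0$ when $p=2$, and $\gamma$ is set to $0$ when $q=2$. This changes $\Phi$ by a constant and leaves the weights unchanged. Our assumption $\beta,\gamma>0$ therefore loses nothing.

## 3 Convergence Analysis

We first treat the objective values for all exponents, and then the iterates for exponents in $[1,2]$.

### 3.1 The Objective Values for $0<p,q\le2$

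**Lemma 3.1** *Let $0<p,q\le2$. For all $\mathbf u,\mathbf x\in\mathbb R^n$,*

$$\Phi(\mathbf u^+)\le\Phi(\mathbf u)-\nabla\Phi(\mathbf u)^\top\mathbf x+\tfrac12\|\mathbf x\|_{\mathbf u}^2.\tag{4}$$

**Proof:** The concave function $y\mapsto y^{p_i/2}$ lies below its tangent at $y=a_i(\mathbf u)^2$. Hence, for every $\mathbf v$,

$$\Phi(\mathbf v)\le Q(\mathbf v,\mathbf u):=\Phi(\mathbf u)+\tfrac12\sum_i w_i(\mathbf u)\big(r_i(\mathbf v)^2-r_i(\mathbf u)^2\big).\tag{5}$$

By (3), $\Phi(\mathbf u^+)\le Q(\mathbf u^+,\mathbf u)\le Q(\mathbf u-\mathbf x,\mathbf u)$. Expanding the squares in $Q(\mathbf u-\mathbf x,\mathbf u)$ gives (4). □

**Theorem 3.2** *Let $0<p,q\le2$. The sequence $\{\Phi(\mathbf u^k)\}$ is nonincreasing and has a limit.*

**Proof:** Take $\mathbf x=\mathbf 0$ in (4), and note that $\Phi\ge0$. □

### 3.2 The Iterates for $1\le p,q\le2$

Given a stationary point $\mathbf u^*$ of $\Phi$, we mark values at $\mathbf u^*$ with a star and put

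$$\theta:=\max_i\frac{|r_i^*|}{\sqrt{(r_i^*)^2+\epsilon_i}}=\max_i\frac{|r_i^*|}{a_i^*}<1.\tag{6}$$

**Lemma 3.3** *Let $1\le p,q\le2$ and $\nabla\Phi(\mathbf u^*)=\mathbf 0$. For every $\mathbf u\in\mathbb R^n$, with $\mathbf e=\mathbf u-\mathbf u^*$,*

$$\nabla\Phi(\mathbf u)^\top\mathbf e\ge(1-\theta)\|\mathbf e\|_{\mathbf u}^2.\tag{7}$$

**Proof:** Unstarred quantities are evaluated at $\mathbf u$. Let $d_i=B_i\mathbf e=r_i-r_i^*$. The triangle inequality in $\mathbb R^2$ gives $|a_i-a_i^*|\le|d_i|$. Since $0\le2-p_i\le1$, the ratio $w_i^*/w_i=(a_i/a_i^*)^{2-p_i}$ lies between $1$ and $a_i/a_i^*$. Therefore

$$|w_i^*-w_i|\le w_i\Big|\frac{a_i}{a_i^*}-1\Big|\le\frac{w_i|d_i|}{a_i^*}.\tag{8}$$

Subtracting $\nabla\Phi(\mathbf u^*)^\top\mathbf e=0$ and using (8) and (6), we get

$$\nabla\Phi(\mathbf u)^\top\mathbf e=\sum_i(w_ir_i-w_i^*r_i^*)d_i=\sum_iw_id_i^2+\sum_i(w_i-w_i^*)r_i^*d_i\ge(1-\theta)\sum_iw_id_i^2.\qquad\square$$

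**Theorem 3.4** *Let $1\le p,q\le2$ and assume (2). Then $\Phi$ has a unique minimizer $\mathbf u^*$, and $\mathbf u^k\to\mathbf u^*$ for every $\mathbf u^0$. In particular, $\|\mathbf u^{k+1}-\mathbf u^k\|_2\to0$.*

**Proof:** Since $B$ is injective, $\Phi(\mathbf u)\to\infty$ as $\|\mathbf u\|_2\to\infty$, so a minimizer $\mathbf u^*$ exists. By (7), no other point is stationary, so it is unique.

For $\mathbf e=\mathbf u-\mathbf u^*\ne\mathbf 0$, take $\mathbf x=\tau\mathbf e$ in (4) with $\tau=\nabla\Phi(\mathbf u)^\top\mathbf e/\|\mathbf e\|_{\mathbf u}^2$, and then apply (7):

$$\Phi(\mathbf u)-\Phi(\mathbf u^+)\ \ge\ \frac{\big(\nabla\Phi(\mathbf u)^\top\mathbf e\big)^2}{2\|\mathbf e\|_{\mathbf u}^2}\ \ge\ \frac{(1-\theta)^2}{2}\|\mathbf e\|_{\mathbf u}^2.\tag{9}$$

Along the iterates, the left side tends to $0$ by Theorem 3.2. Hence $\|\mathbf u^k-\mathbf u^*\|_{\mathbf u^k}\to0$. Each term $c_ia_i(\mathbf u^k)^{p_i}/p_i$ is at most $\Phi(\mathbf u^0)$, so the weights $w_i(\mathbf u^k)$ stay bounded away from $0$. Thus $B(\mathbf u^k-\mathbf u^*)\to\mathbf 0$, and so $\mathbf u^k\to\mathbf u^*$. □

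The rate comes from reading (7) and (9) near $\mathbf u^*$. Write

$$E(\mathbf u)=\Phi(\mathbf u)-\Phi(\mathbf u^*),\qquad H=\nabla^2\Phi(\mathbf u^*),\qquad C_*=C(\mathbf u^*).$$

The matrix $C_*$ is the Hessian of $Q(\cdot,\mathbf u^*)$, so the number $\Lambda$ below is the one in [2, Theorem 3.6].

**Theorem 3.5** *Let $1\le p,q\le2$, assume (2), and let $\Lambda=1-\lambda_{\min}(C_*^{-1}H)$. Then $0\le\Lambda\le\theta<1$, and for every $\mathbf u^0$,*

$$E(\mathbf u^{k+1})\le\big(\Lambda+o(1)\big)E(\mathbf u^k)\quad(k\to\infty),\qquad \limsup_{k\to\infty}\|\mathbf u^k-\mathbf u^*\|_2^{1/k}\le\sqrt\Lambda.\tag{10}$$

**Proof:** As $\mathbf e=\mathbf u-\mathbf u^*\to\mathbf 0$, the following hold up to errors $o(\|\mathbf e\|_2^2)$:

$$\nabla\Phi(\mathbf u)^\top\mathbf e\approx\mathbf e^\top H\mathbf e,\qquad 2E(\mathbf u)\approx\mathbf e^\top H\mathbf e,\qquad\|\mathbf e\|_{\mathbf u}^2\approx\mathbf e^\top C_*\mathbf e.\tag{11}$$

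Putting $\mathbf e=t\mathbf x$ in (7), dividing by $t^2$ and letting $t\to0$ gives $\mathbf x^\top H\mathbf x\ge(1-\theta)\mathbf x^\top C_*\mathbf x$. Since $1-\Lambda$ is the minimum of $\mathbf x^\top H\mathbf x/\mathbf x^\top C_*\mathbf x$ over $\mathbf x\neq\mathbf 0$, we have $\Lambda\le\theta$.

It also follows that $H$ is positive definite, so the errors in (11) are factors $1+o(1)$. For $\mathbf u\to\mathbf u^*$ with $\mathbf u\ne\mathbf u^*$, the first inequality in (9) becomes

$$E(\mathbf u)-E(\mathbf u^+)\ge\big(1+o(1)\big)\frac{\mathbf e^\top H\mathbf e}{\mathbf e^\top C_*\mathbf e}\,E(\mathbf u)\ge\big(1-\Lambda+o(1)\big)E(\mathbf u).$$

Thus $0\le E(\mathbf u^+)\le(\Lambda+o(1))E(\mathbf u)$, which forces $\Lambda\ge0$. If $\mathbf u=\mathbf u^*$, then $E(\mathbf u^+)=E(\mathbf u)=0$. Since $\mathbf u^k\to\mathbf u^*$, the first claim in (10) follows. It implies $\limsup E(\mathbf u^k)^{1/k}\le\Lambda$, and the second claim follows because $\|\mathbf u^k-\mathbf u^*\|_2^2=O(E(\mathbf u^k))$ by (11). □

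This completes the proof of the theorems of [2]. If we also use the convexity of $\Phi$, then (9) gives a bound for every step.

**Corollary 3.6** *Let $1\le p,q\le2$ and assume (2). For every $\mathbf u^0$ and every $k\ge0$,*

$$E(\mathbf u^{k+1})\le\frac{1+\theta}{2}\,E(\mathbf u^k).\tag{12}$$

**Proof:** Each $a_i$ is the Euclidean norm of an affine map, and $p_i\ge1$, so $\Phi$ is convex. Hence $E(\mathbf u)\le\nabla\Phi(\mathbf u)^\top\mathbf e$. For $\mathbf u\ne\mathbf u^*$, the first inequality in (9) and (7) give

$$E(\mathbf u)-E(\mathbf u^+)\ge\frac{1-\theta}{2}\,\nabla\Phi(\mathbf u)^\top\mathbf e\ge\frac{1-\theta}{2}\,E(\mathbf u).$$

For $\mathbf u=\mathbf u^*$, both $E(\mathbf u)$ and $E(\mathbf u^+)$ vanish. □

**Remarks** (under the hypotheses of Theorem 3.5)

(a) Suppose $|r_i^*|\le R$ for all $i$, and let $\epsilon=\min\{\beta,\gamma\}$. Then
$$1-\theta\ge\frac{1-\theta^2}{2}\ge\frac{\epsilon}{2(R^2+\epsilon)}.$$
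By (12), any $k\ge4(1+R^2/\epsilon)\ln(1/\delta)$ gives $E(\mathbf u^k)\le\delta E(\mathbf u^0)$, for $0<\delta<1$. The dimension, $\lambda$ and the conditioning of $B$ enter this count only through $R$.

(b) All the proofs remain valid if each $B_i$ is a block of rows, with $|r_i|$ read as a Euclidean norm and products of residuals as inner products. They therefore cover the smoothed isotropic TV-$\ell_1$ model [2, (18)] as well, provided the stacked matrix $B$ is injective.

(c) The rates in (10) are those stated in [2]. The standard linearization of the iteration (compare [11, 1]) improves them to $\Lambda^2$ and $\Lambda$. Indeed,
$$\mathbf u^+-\mathbf u^*=\mathbf e-C(\mathbf u)^{-1}\nabla\Phi(\mathbf u)=(I-C_*^{-1}H)\mathbf e+o(\|\mathbf e\|_2).$$
The matrix $I-C_*^{-1}H$ is self-adjoint for the inner product $\mathbf x^\top H\mathbf y$. Its eigenvalues lie in $[0,\Lambda]$, because (5) at $\mathbf u=\mathbf u^*$ gives $H\preceq C_*$. By (11), $E(\mathbf u^+)\le(\Lambda^2+o(1))E(\mathbf u)$, and the rate $\Lambda$ for the iterates follows as before.

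## 4 An Example

We check that (12) has the right dependence on $1-\theta$. Take $n=1$, $\Psi=A=\lambda=p=q=1$, $\beta=\gamma=\epsilon$ and $f=2s$ with $s>0$. Then

$$\Phi(u)=a_1+a_2=\sqrt{u^2+\epsilon}+\sqrt{(u-2s)^2+\epsilon}.$$

By symmetry $u^*=s$. Hence $\theta^2=s^2/(s^2+\epsilon)$, and every $\theta\in(0,1)$ occurs. Solving (3) gives $u^+=2sa_1/(a_1+a_2)$, so

$$u^+-s=\frac{s(a_1^2-a_2^2)}{(a_1+a_2)^2}=\frac{4s^2}{\Phi(u)^2}\,(u-s).$$

As $u\to s$, the factor on the right tends to $\theta^2$, and by (11) the ratio $E(u^+)/E(u)$ tends to $\theta^4$. A bound that depends on $\theta$ alone therefore cannot guarantee a relative decrease larger than $1-\theta^4\le4(1-\theta)$. The decrease $(1-\theta)/2$ in (12) is within a factor $8$ of this.

## 5 Conclusion

For fixed smoothing parameters, $1\le p,q\le2$ and operators satisfying (2), the convergence theory of the HQA follows from the classical majorization (4) and the weight comparison (8). Together they give inequality (9). Along the iterates, this inequality yields convergence. Near the minimizer, it yields the rates of Chan and Liang. Combined with convexity, it yields the contraction factor $(1+\theta)/2$ at every step. For exponents below $1$, as in [2], only the monotone convergence of the objective values is asserted.
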